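# Training without Random Bits: Trading Precision for Batch Size with Deterministic Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-precision backpropagation relies on stochastic rounding (SR), whose mean squared error decays as $1/b$ in the batch size $b$. This guarantee assumes ideal random thresholds, and we show that it can fail for the shift-register generators used in hardware. We then prove that **batch size can compensate for precision with no random number generator at all**. It suffices to round activations against a counter and to add the bits discarded from one sample's gradient to the next sample's gradient. The result holds at any depth and needs no density or entropy assumption on the data. One deterministic variant matches the SR error bound, including its leading constant. Another has mean squared error $o(1/b)$ in fixed-point arithmetic, so rounding becomes negligible beside sampling noise.

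## 1 Introduction

Training on small devices calls for matrix products with very few bits per operand. Liu, Andronic, Gündüz and Constantinides (2025) showed that precision lost in the backward pass can be recovered with a larger batch. Under SR the mean squared rounding error is $O(\Delta^2/b)$, where $\Delta$ is the grid step. Under round-to-nearest (RTN) it need not decrease. They therefore recommend SR, implemented with a linear feedback shift register (LFSR).

The analysis, however, needs independent thresholds, which an LFSR does not provide. Does the trade-off survive a real generator? Does it need a generator at all? Is $1/b$ the best available rate?

Several hardware designs already replace the generator by bits taken from the data. The survey of El Arar et al. (2026) lists the study of SR without a generator as an open direction. A rule that sees only the current sample cannot work in general, because it repeats its error on every copy of that sample. Error feedback also appears unsuitable: the error left by one sample is returned to another, which has different activations and a different Jacobian.

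We show that **feedback to the wrong sample works when the feedback register is updated reversibly**. The contributions are as follows.

- **A deterministic $1/b$ law.** Carry rounding, which keeps one short register per channel, obeys the law at every depth and from every initial state (Theorem 1). The worst-case constant grows with the number of register bits.
- **Matching and beating SR.** One variant removes that factor and attains the SR bound up to a lower-order term (Theorem 2). Another reaches $o(1/b)$ (Theorem 3). The SGD guarantee of Liu et al. then holds without random rounding, up to lower-order terms (Theorem 4).
- **Limits of generators.** Every linear generator with balanced output has constant bias on some network of width three. Every fixed table of thresholds suffers the size factor of Theorem 1, up to logarithms (Proposition 1).

## 2 Related Works

### 2.1 Stochastic Rounding and Its Randomness

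**Definition 1 (Threshold Quantization).** For $\epsilon\in(0,1]$, let
$$\mathbb Q_\Delta(x,\epsilon)=\Delta\big(\lfloor x/\Delta\rfloor+\mathbf 1[\epsilon\le\{x/\Delta\}]\big),$$
where $\{\cdot\}$ is the fractional part. RTN uses $\epsilon=1/2$. SR uses independent uniform thresholds.

Chen et al. (2020) and Liu et al. (2025) analyze backpropagation under ideal SR. El Arar et al. (2025) and Fitzgibbon and Felix (2025) study random thresholds with few bits. Wang et al. (2026) reduce the number of random values by broadcasting structured thresholds. Yuan et al. (2022) take threshold bits from values already present in training and support this empirically.

### 2.2 Error Feedback

Standard error feedback acts on the parameter gradient, where errors telescope directly (Seide et al., 2014). Guarantees for feedback inside the network have used a buffer for each training example (Wang et al., 2022) or deliberate reuse of samples (Kong et al., 2025). Those two methods also compress the forward pass, which we do not.

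The closest earlier work is that of O'Connor and Welling (2016). They found it effective to keep the state of the backward quantizers of a spiking network between examples. Our treatment of gradients is essentially their heuristic. We know of no earlier error bound for it.

A single register is a first-order sigma-delta modulator, whose asymptotic noise under dithered inputs is classical (Chou and Gray, 1991; Galton, 1993). With a random start it performs systematic resampling, which can fail on a badly ordered input (Douc et al., 2005). Backpropagation couples many such registers through maps that depend on the sample, and our start may be deterministic.

### 2.3 Borrowed Tools

Our central lemma adapts the forward–backward martingale idea of Lyons and Zheng (1988) and uses a standard smooth-norm inequality (see Pinelis, 1994). Counter thresholds are familiar from deterministic stochastic computing (Jenson and Riedel, 2016). Theorem 2 uses the extractor of von Neumann (1951) and pairwise independence (Chor and Goldreich, 1989). Sorting to beat the Monte Carlo rate is known in resampling (Gerber et al., 2019). Proposition 1(b) uses a form of the size bound for small-bias sets (Alon et al., 1992).

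## 3 A General Framework for Generator-Free Backpropagation

### 3.1 The Rounded Backward Pass

We keep the setting of Liu et al. The quantized weights $\widehat{\boldsymbol w}$ are shared by the batch, and the forward pass is in high precision. The backward pass rounds activations and activation gradients to $\Delta\mathbb Z$. Samples $z=(x,y)$ lie in a Euclidean space, and $z_1,\dots,z_b$ are i.i.d. unless stated otherwise.

The network has $n$ linear layers of width at most $h$, numbered in backward order. Each entry of a layer's output gradient is a *site*, so there are $N\le nh$ sites. For one sample, let $v\in\mathbb R^N$ hold the values arriving at the sites, and let $\hat v=v+e$ hold their rounded versions. Backpropagation is linear:
$$v=v^{\rm in}(z)+M(z)\hat v,$$
where $M(z)$ is strictly block lower triangular. Hence
$$\hat v=\delta(z)+P(z)e,\qquad P=(\mathrm{Id}-M)^{-1},$$
and $\delta=Pv^{\rm in}$ is the exact signal. This covers arbitrary nonlinearities and skip connections.

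Let $I$ be the set of rows of the weight matrices, or any subset of interest. Row $i$ has a scalar input activation $a_i(z)$. Write $\delta_i$ and $P_i$ for the blocks of $\delta$ and $P$ belonging to its layer. The exact and computed gradients of a sample are
$$g=(a_i\delta_i)_{i\in I},\qquad \hat g=\big(\hat a_i(\delta_i+P_ie)\big)_{i\in I}.$$
A weight used at several positions of one sample has separate sites and rows for each position. Its gradient is then a fixed linear image of $g$.

Let $G$ and $\widehat G$ be the batch averages of $g$ and $\hat g$. With $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$, set
$$\mathrm{Err}=\|\widehat G-G\|_{L^2},\qquad \mathrm{Bias}=\|\mathbb E(\widehat G-G)\|.$$

Under SR the entries of $e$ are martingale differences of variance at most $\Delta^2/4$. Given the sample, they are independent of the activation rounding. This gives the benchmark
$$\mathrm{Err}\le\frac{\sigma_Q}{\sqrt b},\qquad \sigma_Q^2=\frac{\Delta^2}{4}\,\mathbb E\sum_i\Big[\|\delta_i\|^2+\Big(a_i^2+\frac{\Delta^2}{4}\Big)\|P_i\|_F^2\Big].\tag{1}$$

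### 3.2 Carry Rounding

Each site has an $r$-bit register $c\in\{0,2^{-r},\dots,1-2^{-r}\}$, with $r\ge1$.

**Algorithm 1 (Carry Rounding).** For $k=1,\dots,b$, process $z_k$ as follows.

1. Round each activation to $\mathbb Q_\Delta(a,u_k)$, using the *ramp* $u_k=(k-\frac12)/b$.
2. At each site, in order, compute
$$\bar v=2^{-r}\lfloor 2^rv/\Delta\rfloor,\qquad \hat v=\Delta\lfloor\bar v+c\rfloor,\qquad c\leftarrow\{\bar v+c\}.$$

Step 2 is the usual add-and-truncate SR circuit. Its random word is replaced by the bits discarded at that site one sample earlier.

We call the registers *lossless* if every arriving value is a multiple of $2^{-r}\Delta$. This holds, for example, in a ReLU network with weights in $2^{-r}\mathbb Z$ and loss gradients in $2^{-r}\Delta\mathbb Z$.

### 3.3 Two Deterministic Variants

**Definition 2 (Self-Seeded Rounding).** Let $b\ge2$, $r=\lceil\log_2(bh)\rceil$ and $s=2nr$. Begin with Algorithm 1. Whenever a pair $(z_{2j-1},z_{2j})$ has unequal members, record whether they are in increasing lexicographic order.

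If $s$ bits have been recorded, read them as elements $\alpha_\ell,\alpha'_\ell\in\mathbb F_{2^r}$, two for each layer. For every later sample $k$, replace the register content at site $j$ of layer $\ell$ by the word $\alpha_\ell\,\iota(k,j)+\alpha'_\ell$. Here $\iota:[b]\times[h]\to\mathbb F_{2^r}$ is a fixed injection. Activations follow the ramp throughout.

**Definition 3 (Grouped Rounding).** Fix a finite partition $\Pi$ of the sample space. Run Algorithm 1 cell by cell, keeping the arrival order within each cell. Each cell uses a ramp of its own length, and the registers continue from one cell to the next.

Given the initial registers, each of the three rules is a deterministic function of the ordered batch.

## 4 Convergence Analysis

Let $\rho_i(z)=\max\{\|P_i(z)e\|:\|e\|_\infty\le\Delta\}$.

**Assumption 1 (Bounded Single-Sample Error).** For all $z$,
$$\sum_i\big[\Delta^2\|\delta_i\|^2+(|a_i|+\Delta)^2\rho_i^2\big]\le\kappa^2.$$

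Thus $\kappa$ is the worst-case scale of the rounding error of one sample. When activations, exact signals and Jacobians are bounded, $\kappa=O(\Delta)$ as $\Delta\to0$.

### 4.1 Bias from Pseudorandom Thresholds

Call a generator *linear with $\lambda$ bits* if, for each sample, the bits $\mathbf 1[\epsilon\le\frac12]$ of its thresholds are fixed affine functions of a state in $\mathbb F_2^\lambda$. The state may change arbitrarily between samples. An LFSR read on a fixed schedule is an example.

**Proposition 1 (Limits of Generators).** Let $\Delta=1$. Consider linear networks of width $3$ with $n+1$ layers, weights in $\{0,\frac12,\pm1,2\}$, and a single data point.

**(a)** For each linear generator with $\lambda<n$ bits, some such network has a gradient entry with the following property. Its exact value is $0$, and its computed value is the fraction of thresholds at one fixed site that are at most $\frac12$. Balanced thresholds therefore give bias $\frac12$ at every batch size.

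**(b)** For each fixed table of thresholds for $b\ge2$ samples, some such network has a gradient entry with squared error at least
$$\frac1{44\,b}\min\Big\{b,\Big\lfloor\frac{n-1}{\log_2b}\Big\rfloor\Big\}.$$

In both cases the row containing the entry satisfies Assumption 1 with an absolute constant $\kappa$.

The proof is in Appendix A. Part (b) applies to any generator once its seed is fixed.

### 4.2 Error Reduction via Reversibility

Define a vector $X$ and a linear map $J$ by
$$X(z,u)=\big((\mathbb Q_\Delta(a_i,u)-a_i)\,\delta_i\big)_i,\qquad J(z,u)e=\big(\mathbb Q_\Delta(a_i,u)\,P_ie\big)_i.$$
Then $\hat g-g=X+Je$. Assumption 1 gives $\|X\|\le\kappa$ and $\|Je\|\le\kappa\|e\|_\infty/\Delta$.

Let $c_k$ be the vector of registers after sample $k$. Put $\phi(c)=\Delta\big(c-\frac{1-2^{-r}}2\mathbf 1\big)$ and $\phi_k=\phi(c_k)$, so that $\|\phi_k\|_\infty\le\Delta/2$.

**Lemma 1 (Carry Rounding Is Reversible).** For each $z$, the update $c\mapsto T_zc$ is a permutation of the $2^{Nr}$ register states. Moreover,
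$$b(\widehat G-G)=\underbrace{\sum_kX(z_k,u_k)}_{\mathcal A}+\underbrace{\sum_kJ(z_k,u_k)(\phi_{k-1}-\phi_k)}_{\mathcal C}-\mathcal T,\tag{2}$$
where $\|\mathcal T\|\le b2^{-r}\kappa$. For lossless registers, $\mathcal T=0$.

*Proof.* Register $j$ is shifted modulo $1$ by a multiple of $2^{-r}$. The shift depends only on $z$ and on the old contents of earlier registers. The old contents can therefore be recovered one site at a time.

Step 2 gives $e_k=\phi_{k-1}-\phi_k-\tau_k$, where $\tau_k=v_k-\Delta\bar v_k$ has entries in $[0,2^{-r}\Delta)$. Take $\mathcal T=\sum_kJ(z_k,u_k)\tau_k$. ∎

If all samples were equal, the sums in (2) would nearly telescope.

**Lemma 2 (A Repeated Sample).** For every $z$:

**(a)** $\|\sum_{k=1}^bX(z,u_k)\|\le\kappa/2$.

**(b)** $\|\sum_{k=p}^qJ(z,u_k)(\phi_{k-1}-\phi_k)\|\le\kappa$, for all $p\le q$ and arbitrary vectors with $\|\phi_k\|_\infty\le\Delta/2$.

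In addition, for an i.i.d. batch:

**(c)** $\|\mathcal A\|_{L^2}^2+B^2\le b\sigma_Q^2+\kappa^2$, where $B^2=\frac{\Delta^2}4\sum_k\mathbb E\|J(z,u_k)\|_F^2$.

For different samples, $\mathcal C$ does not telescope. The difficulty is that the new state $c_k$ depends on $z_k$, and so does its coefficient. By reversibility, however, $c_k$ is also a function of the *final* state and the *later* samples. This removes the dependence at the price of a maximum over final states.

**Lemma 3 (Cancellation in Reversible Systems).** Let $z_1,\dots,z_b$ be independent. Let each $T_z$ permute a set of $2^S$ states, with $S\ge1$, and put $c_k=T_{z_k}c_{k-1}$. Let $\psi_k$ be bounded vector-valued functions with $\mathbb E\psi_k(z_k,c)=0$ for each fixed $c$. Set
$$Z(c_0)=\sum_k\big[\psi_k(z_k,c_{k-1})-\psi_k(z_k,c_k)\big].$$
Then
$$\mathbb E\max_{c_0}\|Z(c_0)\|^2\le16S\sum_k\mathbb E\max_c\|\psi_k(z_k,c)\|^2.$$
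If $U$ is a uniform state independent of the samples, then
$$\mathbb E\|Z(U)\|^2\le4\sum_k\mathbb E\|\psi_k(z_k,U)\|^2.$$

The states need not mix or become uniform. They may stay on a tiny orbit forever. Lemmas 2 and 3 are proved in Appendices B and C, and they yield our main result (Appendix D).

**Theorem 1 (Deterministic Rounding Obeys the Batch-Size Law).** Under Assumption 1, carry rounding satisfies the following bounds. The term $2^{-r}\kappa$ is absent for lossless registers.

**(a)** For every initial state, even one chosen after seeing the batch,
$$\mathrm{Err}\le7\kappa\sqrt{\frac{Nr}b}+2^{-r}\kappa.$$

**(b)** The same holds, with $34$ in place of $7$, for an arbitrary fixed batch presented in uniformly random order.

**(c)** For an i.i.d. batch and an independent uniform initial state,
$$\mathrm{Err}\le\frac{2\sigma_Q}{\sqrt b}+\frac{3\kappa}b+2^{-r}\kappa.$$

The mean squared error is therefore $O(1/b)$ for lossless registers. For arbitrary real values, $r=\lceil\frac12\log_2b\rceil$ gives $O(\log b/b)$. By Proposition 1(b), no fixed table of thresholds improves the worst-case dependence on $N$ and $b$ by more than logarithmic factors.

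### 4.3 Matching and Beating Stochastic Rounding

A diverse batch quickly supplies a short seed. A batch that fails to supply one consists of a few long runs of equal samples, and Lemma 2 controls the error on each run. Self-seeded rounding covers both cases at once (Appendix E).

**Theorem 2 (The SR Bound without Randomness).** Under Assumption 1, self-seeded rounding satisfies, for every initial state,
$$\mathrm{Err}\le\frac{\sigma_Q}{\sqrt b}+\zeta,\qquad\mathrm{Bias}\le\zeta,\qquad\zeta=\frac{26\,\kappa\,n\lceil\log_2(bh)\rceil}b.$$

The leading term is exactly that of (1). Some bias of order $1/b$ is unavoidable for a deterministic rule: on a one-point distribution its output is a fixed multiple of $\Delta^2/b$, while the exact gradient is arbitrary.

Carry rounding can also exploit similarity between samples. Let $F=(X,\Delta J)$, with the Euclidean norm, and let
$$\omega(\Pi)=\int_0^1\mathbb E\big\|F(z,u)-\mathbb E[F(z,u)\mid\Pi]\big\|^2\,du.$$

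**Theorem 3 (Asymptotically Free Precision).** Under Assumption 1, grouped rounding with $m$ cells satisfies, for every initial state,
$$\mathrm{Err}\le C\sqrt r\Big(\sqrt{\frac{\omega(\Pi)}b}+\frac mb\Big)+2^{-r}\kappa,$$
where $C$ depends only on $\kappa$, $N$ and $|I|$. The last term is absent for lossless registers.

In particular, suppose the registers are lossless. Use nested partitions that generate the Borel sets, with $m=o(\sqrt b)$ cells at batch size $b$. Then, for every data distribution,
$$b\cdot\mathrm{Err}^2\to0.$$

Slowly refined dyadic partitions are one such choice, and they require no knowledge of the network or the distribution. At any fixed $\Delta$, the estimator $\widehat G$ then has the same central limit as the unrounded $G$. By contrast, $b\cdot\mathrm{Err}^2$ is constant in $b$ under SR, however the batch is ordered. The proof is in Appendix F.

### 4.4 Convergence Theorem

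**Assumption 2 (Smoothness and Sampling Noise).** The expected loss $f$ is $\mathcal L$-smooth and at least $f_{\min}$. The full sample gradient $g$ has mean $\nabla f(\widehat{\boldsymbol w})$ and variance at most $\sigma_S^2$.

Round the $d$ weights to nearest with step $\Delta_W$. As in Lemma 1 of Liu et al., smoothness gives
$$\|\nabla f(\widehat{\boldsymbol w})-\nabla f(\boldsymbol w)\|\le B_W=\tfrac12\mathcal L\sqrt d\,\Delta_W.$$

**Theorem 4 (SGD with Deterministic Rounding).** Under Assumption 2, run $\boldsymbol w_{t+1}=\boldsymbol w_t-\eta\widehat G_t$ with fresh batches and $\eta\le1/\mathcal L$. Suppose that $\mathrm{Err}\le\varepsilon$ and $\mathrm{Bias}\le\varepsilon_0$ at every step, conditionally on the past. Then
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\boldsymbol w_t)\|^2\le\frac{2(f(\boldsymbol w_0)-f_{\min})}{\eta T}+(B_W+\varepsilon_0)^2+\eta\mathcal L\Big(\frac{\sigma_S}{\sqrt b}+\varepsilon\Big)^2.$$

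For ideal SR and $\eta\le1/(4\mathcal L)$, Liu et al. obtain the bound
$$\frac{4(f(\boldsymbol w_0)-f_{\min})}{\eta T}+(2+4\eta\mathcal L)B_W^2+2\eta\mathcal L\,\frac{\sigma_S^2+\sigma_Q^2}b.\tag{3}$$
Take $\kappa$ and $\sigma_Q$ to be uniform bounds along the run, and note that $\mathrm{Bias}\le\mathrm{Err}$. Theorem 4 then gives three guarantees.

- Lossless carry rounding attains (3) up to an additive $O(\kappa^2Nr/b)$.
- Self-seeded rounding attains (3) up to an additive $O(b^{-3/2}\log b)$.
- Lossless grouped rounding attains (3) **with $\sigma_Q$ deleted**, up to $o(1/b)$, provided the quantized weights range over a fixed finite set.

The registers may be reset or kept between steps, since Theorems 1(a), 2 and 3 allow every initial state.

## 5 Examples

The following calculations are exact, with $\Delta=1$.

**Reversibility matters.** Take one weight, a random sign $\xi$, activation $a=\xi$ and output gradient $v=\xi/4$. Every sample has exact gradient $1/4$.

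| Rounding rule | Mean squared error |
|---|---|
| RTN | $1/16$ |
| Round toward zero, with error feedback | tends to $9/256$ |
| Ideal SR | $3/(16b)$ |
| Carry rounding, $r=2$ | $O(1/b)$ |

In the second row the residual starts at $0$ and takes random steps of $\pm\frac14$. On reaching $\pm1$ it contributes $a\hat v=1$ and returns to $0$. A cycle lasts $16$ samples on average, so the computed gradient tends to $1/16$. The errors of this rule telescope and its residual is bounded, but its update is not a permutation.

**A deterministic rule can beat a generator.** On the entry of Proposition 1(a), a balanced LFSR has bias $\frac12$ and ideal SR has mean squared error at most $1/b$. Carry rounding has error at most $2/b$, because the entry is twice the average error at a single site.

## 6 Practical Implications

### 6.1 Gradient Accumulation and Hardware Cost

When gradients are accumulated over micro-batches, the ramp and registers continue across them. The value of $b$ is then the effective batch size.

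Carry rounding reuses the SR adder and stores $r$ bits per site, independently of $b$. It need not serialize the batch. At each site, the output for sample $k$ is
$$\hat v_k=\Delta\Big(\Big\lfloor c_0+\sum_{l\le k}\bar v_l\Big\rfloor-\Big\lfloor c_0+\sum_{l<k}\bar v_l\Big\rfloor\Big),$$
which is a prefix-sum computation.

### 6.2 Floating-Point Formats

Consider a format that contains $0$ and whose gaps form a finite set $\Gamma$, and assume no overflow. Give each site one register for each $\gamma\in\Gamma$. Apply Step 2 to the relative position of $v$ within its gap, using the register for that gap.

The choice of register depends only on the sample and earlier sites, so the update is still a permutation. Identity (2) holds when each entry of $\phi$ is $\sum_\gamma\gamma\,(c_\gamma-\frac{1-2^{-r}}2)$. The proof of Theorem 1(a) then applies with $N|\Gamma|$ registers and $\Delta=\sum_\gamma\gamma$.

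## 7 Conclusion

The trade-off between precision and batch size does not require random rounding. A reversible carry gives the $1/b$ law using only the randomness that SGD already has in its batches. Deterministic variants match the SR bound and improve on its rate, while linear generators can lose the law entirely.

## Limitations

- **Scope.** As in Liu et al., forward activations stay in high precision and the weight term $B_W$ remains. We do not treat overflow or an adversarial sample order.
- **Constants.** Theorem 1(a) is informative only when $b$ is well above $Nr$. Theorem 2 avoids this factor but compares samples and uses finite-field arithmetic. The limit in Theorem 3 may be approached slowly for high-dimensional data.
- **Evidence.** Proposition 1 uses networks built against the generator and does not show that LFSRs fail on typical models. We report no training runs or hardware measurements.

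## A Proof of Proposition 1

For $\ell\le n$, let $\beta_{k,\ell}=\mathbf 1[\epsilon\le\frac12]$, where $\epsilon$ is the threshold of sample $k$ at the third site of layer $\ell$. At that site a half-integer is rounded up exactly when $\beta_{k,\ell}=1$. Integers are never changed.

**Step 1: A network that tests a parity.** Fix a nonempty $A\subseteq[n]$ and $\nu\in\{0,1\}$, and put $\ell^*=\max A$. Call the three values arriving at layer $\ell$ by the names $(o_\ell,\Sigma_\ell,p_\ell)$. Choose a linear loss and weights so that $o_1=1$, $\Sigma_1=\nu$ and
$$o_\ell=\hat o_{\ell-1},\qquad\Sigma_\ell=\widehat\Sigma_{\ell-1}+\mathbf 1[\ell-1\in A]\,\hat p_{\ell-1}\qquad(2\le\ell\le\ell^*).$$
Let $p_\ell=o_\ell/2$ for $\ell<\ell^*$, and let $p_{\ell^*}=\Sigma_{\ell^*}/2$. Layer $\ell^*+1$ receives $(2\hat p_{\ell^*}-\widehat\Sigma_{\ell^*},0,0)$. All remaining weight matrices are the identity, and the network input is $(1,0,0)$.

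Consider the $(1,1)$ entry of the weight gradient of layer $\ell^*+1$. Its exact value is $0$. With $\pi_k=\sum_{\ell\in A\setminus\{\ell^*\}}\beta_{k,\ell}$, its computed value is
$$Y_{A,\nu}=\frac1b\sum_k\mathbf 1[\nu+\pi_k\text{ odd}]\,(2\beta_{k,\ell^*}-1).$$
Errors made before layer $\ell^*$ cancel in $2p_{\ell^*}-\Sigma_{\ell^*}$. For this row we therefore have $a_i=1$, $\delta_i=0$ and $\rho_i^2\le4^2+1+1$, so $\kappa$ is an absolute constant.

**Step 2: Linear generators.** The linear parts of $n>\lambda$ affine functions on $\mathbb F_2^\lambda$ are dependent. Hence there are $A\ne\emptyset$ and $\nu$ with $\nu+\pi_k\equiv\beta_{k,\ell^*}\pmod 2$ for every state. Then $Y_{A,\nu}=\frac1b\sum_k\beta_{k,\ell^*}$, which proves (a).

**Step 3: Fixed tables.** We have
$$Y_{A,0}-Y_{A,1}=\chi(A):=\frac1b\sum_k(-1)^{\sum_{\ell\in A}\beta_{k,\ell}}.$$
Thus some network has error at least $\chi_*/2$, where $\chi_*=\max_{A\ne\emptyset}|\chi(A)|$.

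Let $j$ be the minimum in the statement, and assume $j\ge1$. The sum modulo $2$ of $j$ independent uniform rows $(\beta_{k,\ell})_\ell$ takes at most $R=\binom{b+j-1}j$ values. Here $R\le b^j\le2^{n-1}$ and $R\le(2eb/j)^j$.

The collision probability of this sum is at least $1/R$. By Parseval's identity it equals $2^{-n}\sum_A\chi(A)^{2j}$, which is at most $2^{-n}+\chi_*^{2j}$. So $\chi_*^{2j}\ge1/(2R)$, and
$$\frac{\chi_*^2}4\ge\frac j{16eb}\ge\frac j{44b}.\qquad∎$$

## B Proof of Lemma 2

Fix a row. Let $a^-=\Delta\lfloor a_i/\Delta\rfloor$, $a^+=a^-+\Delta$ and $\theta=\{a_i/\Delta\}$. The ramp outputs $a^+$ for the first $\lfloor b\theta+\frac12\rfloor=b\theta+\vartheta$ positions and $a^-$ afterwards, where $|\vartheta|\le\frac12$.

**(a)** Row $i$ of the sum is $\vartheta\Delta\delta_i$. Sum the squared norms over $i$.

**(b)** For some $l$ between $p-1$ and $q$, row $i$ of the sum equals
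$$P_i\big(a^+\phi_{p-1}-\Delta\phi_l-a^-\phi_q\big).$$
Its norm is at most
$$\tfrac12(|a^+|+\Delta+|a^-|)\rho_i=\max(|a^+|,|a^-|)\,\rho_i\le(|a_i|+\Delta)\rho_i.$$
Again sum the squares over $i$.

**(c)** Counting the two output values gives
$$\sum_k(\mathbb Q_\Delta(a_i,u_k)-a_i)^2\le\Delta^2\Big(\frac b4+\frac12\Big),$$
$$\sum_k\mathbb Q_\Delta(a_i,u_k)^2\le b\Big(a_i^2+\frac{\Delta^2}4\Big)+\frac{(|a_i|+\Delta)^2}2.$$
By independence and (a), $\|\mathcal A\|_{L^2}^2\le\kappa^2/4+\sum_k\mathbb E\|X(z,u_k)\|^2$. Averaging over sign vectors shows that $\Delta^2\|P_i\|_F^2\le\rho_i^2$. The terms proportional to $b$ add up to $b\sigma_Q^2$, and the others to at most $\frac34\kappa^2$. ∎

## C Proof of Lemma 3

**Step 1: A maximal inequality.** Let $(D_k^c)_k$ be $2^S$ sequences of vector-valued martingale differences for a common filtration. We claim that
$$\mathbb E\max_c\Big\|\sum_kD_k^c\Big\|^2\le4S\sum_k\mathbb E\max_c\|D_k^c\|^2.\tag{4}$$
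Let $q=2S$, $H(x)=\sum_c\|x_c\|^q$ and $\Psi=H^{2/q}$. Then
$$\max_c\|x_c\|^2\le\Psi(x)\le2\max_c\|x_c\|^2.$$
Differentiation and Hölder's inequality give
$$H''(x)[y,y]\le q(q-1)\sum_c\|x_c\|^{q-2}\|y_c\|^2\le q(q-1)H(x)^{1-2/q}\Psi(y).$$
Since $t\mapsto t^{2/q}$ is concave, $\Psi''(x)[y,y]\le2(q-1)\Psi(y)$ for $x\ne0$. The function $\Psi$ is continuously differentiable everywhere, so
$$\Psi(x+y)\le\Psi(x)+\langle\nabla\Psi(x),y\rangle+(q-1)\Psi(y).$$
Apply this to successive partial sums. The linear terms have mean zero, and (4) follows.

**Step 2: Forward in time.** For a fixed initial state, $c_{k-1}$ is a function of $z_1,\dots,z_{k-1}$. The terms $\psi_k(z_k,c_{k-1})$ are therefore martingale differences. Apply (4) to the family indexed by $c_0$.

**Step 3: Backward in time.** For a fixed state $c$, define
$$c_k^{\leftarrow}(c)=T_{z_{k+1}}^{-1}\cdots T_{z_b}^{-1}c.$$
This is a function of $z_{k+1},\dots,z_b$. Hence the terms $\psi_k(z_k,c_k^{\leftarrow}(c))$, taken in the order $k=b,\dots,1$, are martingale differences.

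Every actual trajectory satisfies $c_k=c_k^{\leftarrow}(c_b)$. Therefore
$$\max_{c_0}\Big\|\sum_k\psi_k(z_k,c_k)\Big\|=\max_c\Big\|\sum_k\psi_k\big(z_k,c_k^{\leftarrow}(c)\big)\Big\|,$$
and (4) applies to the right side. Combining this with Step 2 by the triangle inequality in $L^2$ proves the first claim.

**Step 4: Uniform start.** Permutations preserve the uniform law. If $c_0=U$, each $c_k$ is thus uniform conditionally on the batch, and so independent of it. Condition on $c_0$ in Step 2 and on $c_b$ in Step 3. By orthogonality, each of the two sums has second moment $\sum_k\mathbb E\|\psi_k(z_k,U)\|^2$. The triangle inequality gives the second claim. ∎

## D Proof of Theorem 1

**Step 1: Centering.** Let $\bar J_k=\mathbb EJ(z,u_k)$ and $\psi_k(z,c)=(J(z,u_k)-\bar J_k)\phi(c)$. Then $\|\psi_k\|\le\kappa$, and
$$\mathcal C=Z(c_0)+\sum_k\bar J_k(\phi_{k-1}-\phi_k).$$
Fix the realized vectors $\phi_k$ and average Lemma 2(b) over an independent sample $z$. This shows that the last sum has norm at most $\kappa$ on every trajectory. By (2),
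$$b\,\mathrm{Err}\le\|\mathcal A\|_{L^2}+\|Z(c_0)\|_{L^2}+\kappa+\|\mathcal T\|_{L^2}.\tag{5}$$

**Step 2: Part (a).** Lemma 3 with $S=Nr$ bounds the second term by $4\kappa\sqrt{Nrb}$, even after maximizing over $c_0$. Independence and Lemma 2(a) give $\|\mathcal A\|_{L^2}\le\kappa\sqrt b+\kappa/2$. The first three terms of (5) total at most $7\kappa\sqrt{Nrb}$.

**Step 3: Part (b).** Take the means in Step 1 over a uniform element of the fixed batch, so that (5) still holds. We use Hoeffding's comparison (1963, Theorem 4; see Gross and Nesme, 2010, for the non-scalar case). It states that a convex function of a sum of vectors sampled without replacement has no larger mean than under sampling with replacement.

The conditional mean of $\psi_k(z_k,c)$ given the earlier samples is
$$\mu_k(c)=\frac1{b-k+1}\sum_{l\ge k}\psi_k(z_l,c).$$
The comparison and (4) give
$$\Big\|\max_c\|\mu_k(c)\|\Big\|_{L^2}\le2\kappa\sqrt{\frac S{b-k+1}}.$$
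These bounds sum to at most $4\kappa\sqrt{Sb}$.

For a fixed start, the terms $\psi_k(z_k,c_{k-1})-\mu_k(c_{k-1})$ are martingale differences of norm at most $2\kappa$. By (4) they contribute at most another $4\kappa\sqrt{Sb}$. The forward sum, maximized over starts, thus has $L^2$ norm at most $8\kappa\sqrt{Sb}$. The reversed order is also uniform, so the same bound holds for the backward sum.

The centered terms of $\mathcal A$ have norm at most $2\kappa$ and do not depend on the state. The same argument with $S=1$ gives $\|\mathcal A\|_{L^2}\le16\kappa\sqrt b+\kappa/2$. The first three terms of (5) total at most $34\kappa\sqrt{Nrb}$.

**Step 4: Part (c).** The entries of $\phi(U)$ are independent and centered, with variance at most $\Delta^2/12$. Lemma 3 therefore gives $\|Z(U)\|_{L^2}\le2B/\sqrt3$. By Cauchy–Schwarz and Lemma 2(c),
$$\|\mathcal A\|_{L^2}+\frac{2B}{\sqrt3}\le\sqrt{7/3}\,\big(\sigma_Q\sqrt b+\kappa\big).$$
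Substitute this into (5). ∎

## E Proof of Theorem 2

Call the samples processed before the switch the *warm-up*. If there is no switch, the warm-up is the whole batch. For a later sample, let $\xi_k=\hat v_k-\Delta\bar v_k$. Then
$$b(\widehat G-G)=\mathcal A+\mathcal W+\mathcal Y-\mathcal T.$$
Here $\mathcal W$ is the sum $\mathcal C$ restricted to the warm-up, and $\mathcal Y=\sum J(z_k,u_k)\xi_k$ runs over the later samples. Since $2^r\ge b$, we have $\|\mathcal T\|\le\kappa$.

**Step 1: The warm-up has few runs.** Let $p$ be the largest mass of a single point, attained at $z^*$. If there are no atoms, take $p=0$ and any $z^*$. Call a pair *special* unless both members equal $z^*$.

A pair is special with probability $1-p^2$, and unequal with probability at least $1-p$. If $p<1$, special pairs are therefore independently unequal with probability at least $\frac12$. If $p=1$, there are none. In either case, the number $R$ of special pairs in the warm-up is stochastically dominated by a sum of $s$ independent geometric variables of parameter $\frac12$. Since $s\ge2$,
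$$\mathbb ER^2\le4s^2+2s\le5s^2.$$

The warm-up splits into $2R$ single samples, at most $R+1$ runs of $z^*$, and possibly one unpaired sample. Applying Lemma 2(b) to each piece gives
$$\|\mathcal W\|_{L^2}\le\kappa\|3R+2\|_{L^2}\le8s\kappa.$$

**Step 2: The seed is uniform.** Mark the pairs that supply a recorded bit. Let $\mathcal H$ be the $\sigma$-field generated by the batch after each marked pair has been put in increasing order. The switching time and all unmarked samples are $\mathcal H$-measurable.

Swapping the members of any pair preserves both the law of the batch and the set of marked pairs. Given $\mathcal H$, the recorded bits are therefore independent and fair.

**Step 3: The later errors are uncorrelated.** Condition on $\mathcal H$ and on the seeds of the layers before $\ell$. This fixes the values arriving at layer $\ell$ for all later samples. The words $\alpha_\ell\iota(k,j)+\alpha'_\ell$ are uniform and pairwise independent. The corresponding entries of $\xi$ are thus centered and pairwise independent, with variance at most $\Delta^2/4$.

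By the tower property, entries from different layers are also uncorrelated given $\mathcal H$. Hence
$$\mathbb E[\mathcal Y\mid\mathcal H]=0,\qquad\|\mathcal Y\|_{L^2}\le B.$$

**Step 4: Combining the terms.** Let $\mathcal A'$ be $\mathcal A$ with the marked samples removed. It is $\mathcal H$-measurable, hence orthogonal to $\mathcal Y$, and $\|\mathcal A-\mathcal A'\|\le2s\kappa$. By Lemma 2(c),
$$\|\mathcal A+\mathcal Y\|_{L^2}\le\big(\|\mathcal A\|_{L^2}^2+B^2\big)^{1/2}+4s\kappa\le\sigma_Q\sqrt b+(4s+1)\kappa.$$
Therefore $b\,\mathrm{Err}\le\sigma_Q\sqrt b+(12s+2)\kappa$.

Also $\mathbb E\mathcal Y=0$ and $\|\mathbb E\mathcal A\|\le\kappa/2$, so $b\,\mathrm{Bias}\le(8s+2)\kappa$. Both claims follow from $12s+2\le13s=26nr$. ∎

## F Proof of Theorem 3

Constants in this proof depend only on $\kappa$, $N$ and $|I|$.

**Step 1: Condition on the cells.** Given the cell of every sample, the reordered samples are independent. Each has the conditional law of its cell. Center $X$ and $J$ by their conditional means.

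As in Step 1 of Appendix D, Lemma 2(a,b) bounds the contribution of these means by $\frac32\kappa$ for each cell. Let $V$ be the sum over $k$ of the conditional variances of $F(z_k,u_k)$. The centered activation sum has conditional second moment at most $V$. Since $\|\phi(c)\|\le\Delta\sqrt N/2$, Lemma 3 bounds that of the centered carry sum by $4N^2rV$. Consequently,
$$b\,\mathrm{Err}\le(1+2N\sqrt r)\sqrt{\mathbb EV}+\tfrac32m\kappa+\|\mathcal T\|_{L^2}.$$

**Step 2: Evaluate $V$.** Within a cell, the variance at threshold $u$ is $\frac12\mathbb E\|F(z,u)-F(z',u)\|^2$, where $z$ and $z'$ are independent draws from that cell. For fixed $z$ and $z'$, the integrand is a bounded step function of $u$ with at most $2|I|$ jumps.

Its sum over a ramp of length $b'$ therefore differs from $b'$ times its integral by $O(1)$. Summing over cells and taking expectations gives
$$\mathbb EV\le b\,\omega(\Pi)+O(m).$$
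This proves the stated bound.

**Step 3: Pass to the limit.** Along nested partitions that generate the Borel sets, martingale convergence gives $\mathbb E[F(z,u)\mid\Pi]\to F(z,u)$ in $L^2$ for each $u$. Since $F$ is bounded, dominated convergence gives $\omega(\Pi)\to0$. With $\mathcal T=0$, fixed $r$ and $m=o(\sqrt b)$, we conclude that $b\,\mathrm{Err}^2\to0$. ∎

## G Proof of Theorem 4

This is the standard descent argument for a biased gradient. Condition on the past, and let $\mu=\mathbb E_t\widehat G_t$. Then $\|\mu-\nabla f(\boldsymbol w_t)\|\le B_W+\varepsilon_0$. The conditional variance of $\widehat G_t$ is at most $\Lambda=(\sigma_S/\sqrt b+\varepsilon)^2$.

By smoothness and $\eta\mathcal L\le1$,
$$\begin{aligned}\mathbb E_tf(\boldsymbol w_{t+1})&\le f(\boldsymbol w_t)-\eta\langle\nabla f(\boldsymbol w_t),\mu\rangle+\frac\eta2\|\mu\|^2+\frac{\eta^2\mathcal L}2\Lambda\\&=f(\boldsymbol w_t)-\frac\eta2\|\nabla f(\boldsymbol w_t)\|^2+\frac\eta2\|\mu-\nabla f(\boldsymbol w_t)\|^2+\frac{\eta^2\mathcal L}2\Lambda.\end{aligned}$$
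Take expectations, sum over $t<T$, use $f\ge f_{\min}$, and divide by $\eta T/2$. ∎
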